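# Binary Inputs on Arbitrary Networks: The Multiplicity Bound Is Attained within One, and Exactly from Multiplicity Four On

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many input signals are needed to control a linear network when the input matrix is binary, so that each signal is broadcast with unit gain to a set of nodes. All nodes are assumed accessible, and a node may receive several signals. The largest geometric multiplicity $\mu$ of an eigenvalue is a classical lower bound. We prove that $\mu+1$ signals suffice for every real state matrix, and that $\mu$ signals suffice whenever $\mu\ge4$. The lower bound is also attained for $\mu\in\{2,3\}$ if only one eigenvalue, or one conjugate pair, has multiplicity $\mu$. The proofs are nonconstructive and use a recent theorem of Wu and Yang on linear forms. For $\mu=1$, we show that deciding whether one signal suffices is NP-complete for weighted undirected Laplacians. For a symmetric state matrix with a given eigenbasis, we construct a binary input matrix with $\mu+O(1)$ columns in polynomially many real arithmetic operations.

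## I. Introduction

A basic design question for a networked system is how many independent signals are needed to steer it. The answer depends on how the signals may be wired to the nodes. With arbitrary real gains, it equals the largest geometric multiplicity $\mu$ of an eigenvalue of the state matrix [1], [2]. In leader-follower consensus networks, however, the usual model is that a node either receives a signal or does not.

The literature treats two versions of this restriction. In the first, each signal enters a single node. Minimizing the number of signals is then NP-hard, even approximately [3], and exact answers are confined to special topologies. For example, Mousavi, Haeri, and Mesbahi [4] showed that the Laplacian dynamics on a connected cograph with $n>1$ nodes and $p$ sibling classes needs exactly $n-p$ such signals. This can be far larger than $\mu$.

In the second version, a signal may be broadcast to any set of nodes, so the input matrix is an arbitrary binary matrix. Minimizing the number of its columns was proposed in [4] as a further problem for cographs. Hsu [5] proved that $\mu$ columns suffice for Laplacians of threshold graphs. This does not extend to all graphs: Aguilar and Gharesifard [6] found graphs with a simple Laplacian spectrum that no binary vector controls. Aguilar [7] studied the structure of these *strongly uncontrollable* graphs; see also the survey [8]. For a general network, a random choice gives $\mu+\lceil\log_2 n\rceil$ columns (Remark 9). We know of no earlier general bound in which the excess over $\mu$ is independent of $n$.

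In this paper, we consider the binary problem for arbitrary state matrices, including weighted, directed, and nondiagonalizable ones. Our tool is the theorem of Wu and Yang [9] that settled the permanent conjecture of Kahn and Tarsi in characteristic zero. As reported in [9], Davis gave an independent proof. The theorem makes finitely many prescribed linear forms nonzero, in the tradition of Alon and Tarsi [10], and it directly yields two binary columns when $\mu=1$. A repeated eigenvalue, however, imposes a rank condition, which involves infinitely many linear forms.

Our first contribution, in §III, is to assign disjoint sets of nodes to the eigenspaces and to meet all rank conditions together, one column at a time. This gives $\mu+1$ columns for every network. The second and main contribution is the removal of the extra column when $\mu\ge4$. The idea is to choose the *sum* of two columns first and to split it afterwards. The resulting theorem, in §IV, says that for these networks binary gains require no more signals than arbitrary real gains. Finally, we apply the theorem to several classes of graphs and examine the computational side of the problem.

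## II. Preliminaries

*Notation:* The $i$th unit vector is $e_i$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. For $w\in\mathbb C^n$, we write $w(i)$ for its $i$th entry and $\operatorname{supp}w=\{i:w(i)\neq0\}$. Coordinates are called *nodes*. Transposition involves no conjugation. A vector or matrix is *binary* if its entries lie in $\{0,1\}$.

*Graph:* The Laplacian $L(G)$ of an undirected graph $G$ with positive edge weights has zero row sums. Its off-diagonal entry $(i,j)$ is minus the weight of the edge $\{i,j\}$, or zero if there is no such edge.

*Eigenspaces:* The left eigenspace of $A\in\mathbb R^{n\times n}$ for an eigenvalue $\lambda$ is $\{w\in\mathbb C^n:w^TA=\lambda w^T\}$. The largest dimension of a left eigenspace is denoted by $\mu(A)$. Subspaces $W_1,\dots,W_h$ of $\mathbb C^n$ form an *independent family* if their sum is direct. The left eigenspaces of any matrix form such a family.

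### A. Nonvanishing of Linear Forms

The following result is Proposition 1.4 of [9], with one forbidden value, zero, for each form.

**Theorem 1 ([9]).** *Let $f_1,\dots,f_k\in\mathbb C^n$, and let $X_1,\dots,X_n\subset\mathbb C$ be finite and nonempty. For $J\subseteq\{1,\dots,k\}$, put $N(J)=\bigcup_{j\in J}\operatorname{supp}f_j$. If*
$$\sum_{i\in N(J)}(|X_i|-1)\ge 2|J|-1\quad\text{for every }J,$$
*then some $x\in X_1\times\dots\times X_n$ satisfies $f_j^Tx\ne0$ for all $j$.*

We call $X_i$ the *list* of node $i$. Only the following immediate consequence is needed.

**Corollary 2.** *Suppose that there are pairwise disjoint sets $D_j\subseteq\operatorname{supp}f_j$, each consisting either of two nodes with lists of size two, or of one node with a list of size three. Then some $x\in X_1\times\dots\times X_n$ satisfies $f_j^Tx\neq0$ for all $j$.*

We say that $D_j$ is *reserved* for $f_j$. The other vectors may have arbitrary entries on $D_j$.

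### B. Problem Formulation

Consider the network
$$\dot x=Ax+Bu,\qquad A\in\mathbb R^{n\times n},\quad B\in\{0,1\}^{n\times m}.\tag{1}$$
Each column of $B$ indicates the nodes that receive one signal. These sets are unrestricted and may overlap. Laplacian dynamics corresponds to $A=-L(G)$. Our aim is to determine
$$\beta(A)=\min\{m:\ (A,B)\text{ is controllable for some }B\in\{0,1\}^{n\times m}\}.$$
We use the Popov–Belevitch–Hautus test.

**Proposition 3 ([11]).** *The pair $(A,B)$ is controllable if and only if $w^TB\neq0$ for every nonzero complex left eigenvector $w$ of $A$.*

Thus $w\mapsto w^TB$ must be injective on each left eigenspace, and so $\beta(A)\ge\mu(A)$.

## III. Cells and Residual Spaces

In this section, we work with an arbitrary independent family $W_1,\dots,W_h$. For a matrix $B$ with $n$ rows, define the *residual space*
$$W_j(B)=\{w\in W_j:w^TB=0\}.$$
We say that $B$ *controls* the family if all residual spaces are zero.

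The residual spaces depend only on the column span of $B$, and they again form an independent family. Appending a column $b$ lowers $\dim W_j(B)$ by exactly one if $w^Tb\ne0$ for some $w\in W_j(B)$.

### A. Assigning Nodes to Subspaces

We first give each subspace its own set of nodes, by a standard use of the Laplace expansion.

**Lemma 4.** *There are pairwise disjoint sets of nodes $C_1,\dots,C_h$ such that each restriction map $W_j\to\mathbb C^{C_j}$ is bijective.*

*Proof:* Stack bases of $W_1,\dots,W_h$ as blocks of rows. The resulting matrix has full row rank, so it has a nonsingular square submatrix containing all its rows. Expand this determinant successively along the row blocks. We obtain a signed sum over partitions of its columns into sets $C_j$ of size $\dim W_j$. Each term is the product over $j$ of the minor of block $j$ on $C_j$. Some term is nonzero, and its partition has the required property. ∎

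We call $C_j$ the *cell* of $W_j$. For $t\in C_j$, let $r_t$ be the vector of $W_j$ that equals $1$ at $t$ and $0$ elsewhere in $C_j$. Then
$$w=\sum_{t\in C_j}w(t)\,r_t\qquad\text{for all }w\in W_j.\tag{2}$$

**Lemma 5.** *The following hold for an independent family.*

1. *If every $W_j$ has dimension at least two, one binary column lowers all the dimensions by one.*
2. *If every $W_j$ has dimension one, two binary columns control the family.*

*Proof:* For the first statement, take distinct nodes $s,t$ in each cell and reserve $\{s,t\}$ for $r_s+r_t$. Apply Corollary 2 with all lists equal to $\{0,1\}$.

For the second, each cell is a single node $t$, which we reserve for $r_t$. Corollary 2 gives $v\in\{0,1,2\}^n$ with $r_t^Tv\ne0$ for all these $t$. Write $v$ as a sum of two binary vectors. These two vectors control the family. ∎

### B. Four Columns for Dimension Four

Lemma 5 spends an extra column at the end, because a one-dimensional space may have only one node to reserve. To avoid this, the earlier columns must remove every $r_t$ from the residual spaces. A single binary column cannot always remove prescribed vectors $r_t$, but a sum of two columns can, since its entries take three values. Moreover, the sum can still be split in two ways at each node where it equals $1$. This freedom lets the two columns lower the dimension twice.

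**Lemma 6.** *Every independent family of four-dimensional subspaces is controlled by a binary matrix with four columns.*

*Proof:* Fix cells by Lemma 4. We choose vectors $x,v,y,z$ in this order. Each is obtained from one application of Corollary 2 to all cells together. Reserved sets in different cells are disjoint, so we describe them for one subspace $W$ with cell $C$.

*Step 1: the first column.* Divide $C$ into two pairs. For each pair $\{a,b\}$, reserve it for $r_a+r_b$. With all lists equal to $\{0,1\}$, we obtain a binary $x$ such that each pair contains a node $a$ with $r_a^Tx\ne0$.

Put $\alpha_a=r_a^Tx$, and label $C=\{p,q,s,t\}$ so that $\alpha_p\ne0$ and $\alpha_q\ne0$.

*Step 2: the sum of the next two columns.* Define
$$f=\alpha_pr_s-\alpha_sr_p,\qquad g=\alpha_qr_t-\alpha_tr_q.$$
We have $f(s)=\alpha_p\ne0$ and $g(t)=\alpha_q\neq0$. Give the nodes $s,t$ of every cell the list $\{0,1,2\}$, and give all other nodes the list $\{1\}$. Reserve $\{s\}$ for $f$ and $\{t\}$ for $g$. We obtain $v\in\{0,1,2\}^n$ such that, in every cell,
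$$v(p)=v(q)=1,\qquad f^Tv\ne0,\qquad g^Tv\ne0.$$

For $a\in C$, let $Y_a=(r_a^Tx,\ r_a^Tv)\in\mathbb C^2$. Then
$$\det(Y_p,Y_s)=f^Tv\ne0,\qquad \det(Y_q,Y_t)=g^Tv\ne0.\tag{3}$$
By (2),
$$W([x,v])=\Big\{w\in W:\ \sum_{a\in C}w(a)Y_a=0\Big\},\tag{4}$$
and by (3) this space has dimension two.

*Step 3: splitting the sum.* By (3), $Y_p$ is a linear combination of $Y_q$ and $Y_t$. Hence the space (4) contains a vector that is nonzero at $p$. Likewise, $Y_q$ is a combination of $Y_p$ and $Y_s$, so the space contains a vector that is nonzero at $q$. A vector space is not the union of two proper subspaces. Therefore, some $\eta\in W([x,v])$ is nonzero at both $p$ and $q$.

Give node $i$ the list $\{0,1\}$ if $v(i)=1$, and the list $\{v(i)/2\}$ otherwise. Since $v(p)=v(q)=1$, we may reserve $\{p,q\}$ for $\eta$. We obtain $y$ with $\eta^Ty\ne0$ in every cell. The lists ensure that both $y$ and $v-y$ are binary. Moreover,
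$$W([x,y,v-y])=W([x,v,y])$$
has dimension one.

*Step 4: the last column.* Let $w$ span this residual space. Its restriction to $C$ is nonzero and satisfies the relation in (4). By (3), none of the four vectors $Y_a$ is zero. Thus $w$ has at least two nonzero entries in $C$.

Reserve two such nodes for $w$, with all lists equal to $\{0,1\}$. We obtain a binary $z$ with $w^Tz\ne0$ in every cell. The binary matrix $[x,\ y,\ v-y,\ z]$ controls the family. ∎

Splitting also works in dimension two when only one subspace needs it.

**Lemma 7.** *If $\dim W_1=2$ and $\dim W_j=1$ for all $j>1$, then two binary columns control the independent family.*

*Proof:* Let $C_1=\{p,t\}$, and let $S$ consist of all nodes of all cells except $p$. Give the nodes of $S$ the list $\{0,1,2\}$, and give the others the list $\{1\}$. Reserving $\{a\}$ for $r_a$, we obtain $v$ with $v(p)=1$ and $r_a^Tv\ne0$ for all $a\in S$.

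Then $W_j(v)=0$ for $j>1$. The space $W_1(v)$ is spanned by one vector $w$. It does not contain $r_t$, so $w(p)\ne0$.

Choose $y$ such that $y$ and $v-y$ are binary. Both values of $y(p)$ are admissible, and they give different values of $w^Ty$. For at least one of them, $w^Ty\ne0$, and then $[y,v-y]$ controls the family. ∎

## IV. Controllability with Binary Inputs

We now return to the network (1) and state the main result.

**Theorem 8.** *Let $A\in\mathbb R^{n\times n}$ and $\mu=\mu(A)$. Then*
$$\mu\le\beta(A)\le\mu+1.$$
*Moreover, $\beta(A)=\mu$ in each of the following cases:*

1. *$\mu\ge4$;*
2. *$\mu\ge2$, and only one real eigenvalue or only one conjugate pair has geometric multiplicity $\mu$.*

*Proof:* The lower bound was noted in §II. By Proposition 3, it remains to control the family of left eigenspaces.

We may raise the dimension of any member of this family as follows. Add a new coordinate, extend all vectors by zero, and adjoin the new unit vector to that member. The family remains independent. If a matrix controls the enlarged family, then deleting its new rows gives a matrix that controls the original one, because the original vectors vanish on the new coordinates.

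Enlarge all members to dimension $\mu$. Apply the first part of Lemma 5 a total of $\mu-1$ times, each time to the current residual family, and then apply its second part. This uses $\mu+1$ columns.

If $\mu\ge4$, apply the first part of Lemma 5 only $\mu-4$ times. All residual spaces then have dimension four, and Lemma 6 controls them with four more columns.

In case 2, if the eigenvalues of multiplicity $\mu$ form a conjugate pair, discard one of their two eigenspaces. This is harmless, since a real matrix that controls a subspace also controls its conjugate. Exactly one member now has dimension $\mu$. Enlarge the others to dimension $\mu-1$, apply the first part of Lemma 5 a total of $\mu-2$ times, and finish with Lemma 7. ∎

The extra column cannot be dropped in general.

*Example:* Take the complete graph on four nodes, with weight $2$ on $\{1,2\}$, weight $3$ on $\{3,4\}$, and weight $1$ on the other edges. Its Laplacian eigenvalues are $0,6,8,4$, with eigenvectors
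$$\mathbf 1,\qquad e_1-e_2,\qquad e_3-e_4,\qquad e_1+e_2-e_3-e_4.$$
A binary vector that is orthogonal to neither $e_1-e_2$ nor $e_3-e_4$ is orthogonal to the last eigenvector. Hence $\mu=1$ and $\beta=2$. Unweighted examples exist with eight nodes [6], [7]. By Theorem 8, every strongly uncontrollable graph needs exactly two broadcast signals.

**Remark 9.** For comparison, choose $B\in\{0,1\}^{n\times m}$ uniformly at random, and condition on its rows outside one cell. The vectors $r_t^TB$ of that cell are then independent and uniform on translates of $\{0,1\}^m$. A subspace of dimension $i$ contains at most $2^i$ points of such a translate, so these vectors are linearly dependent with probability less than $2^{\mu-m}$. A union bound gives only $\beta(A)\le\mu+\lceil\log_2n\rceil$.

If a third gain is available, there are no exceptions, and the sets of receivers can even be disjoint.

**Proposition 10.** *For every $A\in\mathbb R^{n\times n}$, there is $B\in\{-1,0,1\}^{n\times\mu(A)}$, with at most one nonzero entry in each row, such that $(A,B)$ is controllable.*

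*Proof:* Write the cell of the $j$th left eigenspace as $\{t_{j1},\dots,t_{jd_j}\}$. We choose the columns $b_k$ successively, with $b_k$ supported on the nodes $t_{jk}$. For $k\le d_j$, let
$$\Delta_{jk}=\det\big(r_{t_{ja}}^Tb_c\big)_{1\le a,c\le k},\qquad \Delta_{j0}=1.$$
This determinant is a linear form in $b_k$, and its coefficient at $t_{jk}$ is $\Delta_{j,k-1}$, which is nonzero by induction. Give $t_{jk}$ the list $\{-1,0,1\}$ and reserve it for this form. Give all other nodes the list $\{0\}$. Corollary 2 makes all $\Delta_{jk}$ nonzero. At the end, $\Delta_{jd_j}\ne0$ for every $j$, and Proposition 3 applies. ∎

### A. Special Classes of Networks

Simple structural conditions often ensure that Theorem 8 is exact.

**Corollary 11.** *Let $G$ be a connected, undirected, unweighted graph on $n$ nodes, and let $A=-L(G)$. Then $\beta(A)=\mu(A)$ in each of the following cases:*

1. *$L(G)$ has $k$ distinct nonzero eigenvalues and $n\ge3k+2$;*
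2. *$G$ is distance-regular of diameter $D$ and $n\ge3D+2$, which includes connected strongly regular graphs with $n\ge8$;*
3. *$G$ is a cograph whose cotree has a node with at least five children.*

*Proof:* In case 1, the $k$ multiplicities sum to $n-1>3k$, so one is at least four. Case 2 follows because a distance-regular graph has $D$ distinct nonzero Laplacian eigenvalues. In case 3, a cotree node with $c$ children contributes an eigenvalue of multiplicity at least $c-1$ [4]. ∎

*Example:* The hypercube of dimension $D\ge4$ needs exactly $\binom{D}{\lfloor D/2\rfloor}$ broadcast signals. The complete multipartite graph with parts of sizes $2,3,\dots,k+1$, where $k\ge4$, has $\mu=k$. It needs $k(k+1)/2$ single-node signals by [4], but only $k$ broadcast signals.

### B. Computational Aspects

For $\mu\ge4$, the value of $\beta$ is determined by the multiplicities. For $\mu=1$, no efficient criterion exists unless $\mathrm P=\mathrm{NP}$.

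**Theorem 12.** *Deciding whether $\beta(-L(G))=1$ is NP-complete for undirected graphs $G$ with positive rational weights and a simple Laplacian spectrum.*

*Proof:* A binary vector can be checked by the Kalman rank test, so the problem is in NP. We reduce from 3-SAT, with $M$ clauses on three distinct variables each.

Create a reference node $0$ and one node for each variable. Also create a separate pair of nodes $\{a,a'\}$ for each index
$$\kappa\in\{*\}\cup\{1,\dots,M\}\cup\{(i,l):1\le i<l\le M\},$$
and put $d_\kappa=e_a-e_{a'}$ and $s_\kappa=e_a+e_{a'}$. Let $n$ be the total number of nodes.

For clause $i$, let $c_i=3e_0+\sum_u\pm e_u$. The sum is over the three variables of the clause, with a minus sign for a negated variable. Given $\xi\in\{-1,1\}^n$, declare $u$ true if $\xi(u)=\xi(0)$. Clause $i$ is then satisfied exactly when $c_i^T\xi\ne0$. Define
$$q_i=c_i+\sum_{l>i}s_{(i,l)}-\frac12\sum_{l<i}(c_l^Tc_i)\,s_{(l,i)}+\gamma_is_i,$$
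where $\gamma_i$ is chosen so that $\mathbf 1^Tq_i=0$. The vectors $\mathbf 1$, $d_\kappa$, and $q_i$ are nonzero and pairwise orthogonal. Complete them to an orthogonal basis with integer vectors $w_1,\dots,w_k$. A count of dimensions shows that $k\ge1$.

We next perturb the added vectors so that they impose no constraint. Put $\varepsilon=(2\sum_i\|w_i\|^2)^{-1}$, $g_0=d_*$, and
$$g_i=g_{i-1}+\varepsilon w_i,\qquad w_i'=w_i-\delta_ig_{i-1},\qquad \delta_i=\frac{\varepsilon\|w_i\|^2}{\|g_{i-1}\|^2}.$$
The vectors $g_i,w_i'$ are orthogonal and span the same plane as $g_{i-1},w_i$. Replacing $d_*,w_1,\dots,w_k$ by $g_k,w_1',\dots,w_k'$ therefore gives another orthogonal basis, which we write as $\mathbf 1,\nu_1,\dots,\nu_{n-1}$.

Suppose that $d_*^T\xi=\pm2$. Since $w_i$ is an integer vector, $|w_i^T\xi|\le\|w_i\|^2$, and so $3/2\le|g_i^T\xi|\le5/2$ for all $i$. Also, $0<\delta_i\le1/4$. Hence $w_i'^T\xi$ is not an integer. We conclude that
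$$d_*^T\xi\ne0\ \Longrightarrow\ g_k^T\xi\ne0\ \text{ and }\ w_i'^T\xi\ne0\ \text{ for all }i.\tag{5}$$

Now set
$$L=\sum_{i=1}^{n-1}\Big(n+\frac in\Big)\frac{\nu_i\nu_i^T}{\|\nu_i\|^2}.$$
We have $L\mathbf 1=0$ and $L=nI-\mathbf 1\mathbf 1^T+E$, where $E$ has spectral norm less than one. Thus all off-diagonal entries of $L$ are negative, and $L$ is a weighted Laplacian with a simple spectrum. The construction takes polynomial time, using rational Gram–Schmidt orthogonalization.

For a binary $b$, put $\xi=2b-\mathbf 1$, so that $\nu_i^T\xi=2\nu_i^Tb$. If $(-L,b)$ is controllable, then $d_\kappa^T\xi\ne0$, and hence $s_\kappa^T\xi=0$, for every $\kappa\ne*$. It follows that $c_i^T\xi=q_i^T\xi\ne0$ for all $i$, so the formula is satisfiable.

Conversely, encode a satisfying assignment in $\xi$, and give opposite signs to the two nodes of every pair. Then $\mathbf 1^Tb\ne0$, and all $d_\kappa^T\xi$ and $q_i^T\xi$ are nonzero. By (5) and Proposition 3, $(-L,b)$ is controllable. ∎

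Theorem 1 is an existence statement, so our proof of Theorem 8 gives no efficient construction. For symmetric matrices, an efficient construction is possible with a larger additive constant.

We use the algorithm of Guo, Fang, and Lu [12] for the Komlós problem. For an absolute constant $K\ge1$, it takes a real matrix $Q$ whose columns have norm at most one and returns a sign vector $\sigma$ with $\|Q\sigma\|_\infty\le K$. It is deterministic and runs in polynomial time in the unit-cost real-RAM model. Below, square roots also count as arithmetic operations.

**Proposition 13.** *There is an absolute constant $c$ with the following property. Given orthonormal bases of the eigenspaces of a real symmetric matrix $A$, one can find, in polynomially many real arithmetic operations and comparisons, a binary $B$ with at most $\mu(A)+c$ columns such that $(A,B)$ is controllable.*

*Proof:* It suffices to consider real eigenvectors. Take $\mathbf 1$ as the first column. The residual spaces are then orthogonal to $\mathbf 1$ and to one another.

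Let $d,N$ be fixed positive integers with $N\sqrt d>2K(K+1)$. We first find $z\in\{0,\dots,N\}^n$ that is orthogonal to no residual space of dimension at least $d$.

Choose $d$ orthonormal vectors in each such space. By [12], a signed sum $g$ of all these vectors has $\|g\|_\infty\le K$. Write $g=\sqrt d\sum_ju_j$, where $u_j$ is a unit vector in the $j$th space. Then
$$y=\tfrac N2(\mathbf 1+g/K)\in[0,N]^n,\qquad u_j^Ty=\frac{N\sqrt d}{2K}>K+1.$$

We round $y$ by the method of [13]. Truncating it to $\lceil\log_2n\rceil$ binary places changes each $u_j^Ty$ by at most one. Next, for $i=\lceil\log_2n\rceil,\dots,1$, add $\pm2^{-i}$ to the entries that are odd multiples of $2^{-i}$. Choose the signs by applying [12] to the corresponding columns of the matrix with rows $u_j^T$. These columns have norm at most one because the rows are orthonormal. The entries stay in $[0,N]$, and each $u_j^Ty$ changes by at most $K$ more in total. The resulting integer vector $z$ has $u_j^Tz\ne0$ for all $j$.

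Now fix an integer $d_0>4K^2(K+1)^2$. Using $d=d_0$ and $N=1$ at most $\mu(A)$ times brings all residual dimensions below $d_0$. Then use $d=1$ and a fixed $N=2^\ell-1>2K(K+1)$, appending the $\ell$ binary digit vectors of $z$ each time. Each round lowers every nonzero residual dimension, so at most $d_0$ rounds are needed. Thus $c=1+\ell d_0$ works. ∎

The constant $c$ is very large, and the proposition is not meant as a practical procedure.

## V. Conclusions

We showed that, when all nodes are accessible and may receive several signals, restricting the input matrix to be binary costs at most one signal in any linear network. It costs nothing when the largest geometric multiplicity is at least four, or when it is at least two and belongs to a single eigenvalue or conjugate pair. For multiplicity one the extra signal can be necessary, and deciding whether it can be avoided is NP-complete for weighted undirected Laplacians.

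Our results leave one case undecided. If $\mu\in\{2,3\}$ and several nonconjugate eigenvalues have multiplicity $\mu$, we prove only that $\beta\in\{\mu,\mu+1\}$. We conjecture that $\beta=\mu$ there as well. We also leave open the efficient construction of an optimal input matrix for $\mu\ge4$, and whether Theorem 12 holds for unweighted graphs.
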